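# Arbitrarily Weak Performativity Can Break Bayesian Learning in Games with Noisy Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a repeated performative Bayesian game, players retrain on the data induced by their last decisions and infer one another's types from the decisions they observe. A recent theorem asserts convergence whenever the sensitivity $\varepsilon$ of the data is below the strong monotonicity $\alpha$ of the game. We determine how much of this guarantee holds when decisions are observed with Gaussian noise and losses may depend on other players' types. The model allows both features.

First, no positive threshold on $\varepsilon/\alpha$ suffices. After adding one type to any compactly supported prior, we construct a two-player game, with arbitrarily small sensitivity, in which beliefs and decisions oscillate forever at almost every type that is not an atom of the prior. Conversely, Lipschitz games with $\varepsilon<\alpha$ converge at every atom.

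Second, we find the exact worst-case size of the failure in Lipschitz games. Suppose balls of radius $r$ around the true type have prior mass at least of order $r^k$. After $T$ rounds, each neighborhood of the truth retains belief at least $T^{-k/2-o(1)}$. The belief in any event makes at most $(\frac{k}{2\Delta}+o(1))\log T$ upcrossings of an interval of log-odds width $\Delta$. For every $\varepsilon>0$, three-player games attain both constants with probability arbitrarily close to one.

Third, the oscillation persists under every updating rule that does not know the distribution map and agrees with Bayes' rule on exogenous data.

## 1 INTRODUCTION

Deployed decisions change the data on which later decisions are trained (Perdomo et al., 2020). Under complete information, weak feedback of this kind is harmless: retraining in a strongly monotone game is a contraction (Narang et al., 2023; Zhong et al., 2026).

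Anonymous (2026), which we call the *source paper*, extends this picture to private information. Players alternate between playing a Bayesian equilibrium on the current data and updating their beliefs. The update, Eq. (7) there, uses the likelihood of the observed decisions, which may include observation noise. It uses no likelihood for the data, whose distribution map is unknown. Theorem 3.7 of the source paper states that the complete-information condition $\varepsilon<\alpha$ still gives convergence. Its proof treats the beliefs as a martingale.

With observation noise, however, the data respond to the *true* decisions and so carry information that the beliefs have not absorbed. Every hypothetical type is evaluated as if it had retrained on those data. A false type can therefore be credited with knowledge that came from the true one. The following example isolates this effect.

**Example 1.1 (Informed Firm or Follower).** Let $\nu$ be a probability measure on a compact subset $S$ of the unit ball of $\mathbb R^k$. Fix a point $f\notin S$, and let $\eta\in(0,1)$ and $\rho\in(0,\frac12)$.

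Player 1 is a firm whose type $\theta$ has prior $(1-\eta)\nu+\eta\delta_f$. Types in $S$ are *informed*, and $f$ is the *follower*. The firm chooses $x_1\in\mathbb R^{k+1}$ with $|x_1|\le16$. Player 2 is a forecaster without private information, who chooses $x_2=(u,v)\in[0,16]\times\mathbb R^k$ with $|v|\le 16$. The losses are

$$
\ell_1=\begin{cases}\frac12|x_1-(\theta,0)|^2,&\theta\in S,\\[2pt] \frac12|x_1-z-h(x_2)|^2,&\theta=f,\end{cases}
\qquad
\ell_2=\tfrac12\big|x_2-16\cdot\mathbf 1_{\{\theta\in S\}}(1,\theta)\big|^2,
$$

where

$$
h(u,v)=\Big(\frac{(1-\rho)v}{\max\{u,8\}},\ 5\big(1-\tfrac u8\big)_+\Big).
$$

The distribution map is linear. After the joint decision $X$ is deployed, $z$ equals $\rho X_1$ plus a fixed mean-zero noise of norm at most one.

While the firm is thought to be probably informed, the follower would play the public estimate of $\theta$, moved a fraction $\rho$ toward the truth by the data. This small advantage accumulates until the follower hypothesis takes the lead. The follower would then behave differently, so the hypothesis is refuted and the process starts again.

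### 1.1 Our Contributions

- **Where convergence can be guaranteed.** Under $\varepsilon<\alpha$, convergence holds at every atom of the prior (Theorem 3.1). In Example 1.1 it fails at almost every other type, however small $\rho$ is (Theorem 3.2). Thus, with observation noise, Lemma 3.4 and Theorem 3.7 of the source paper fail for its stated update rule, and a stronger condition $\alpha>C\varepsilon$ cannot repair them.
- **Sharp bounds on the failure.** We bound how fast the belief in the truth can vanish and how often beliefs can reverse (Theorem 3.3). Both leading constants are attained at every positive sensitivity (Theorem 3.4).
- **Limits of repairs.** The oscillation survives sampling with sufficiently fast-growing sample sizes (Theorem 3.5). It also survives every map-independent belief rule that is Bayesian on exogenous data (Theorem 4.1).

### 1.2 Related Work

**Performative Prediction and Learning in Games.** The contraction argument for retraining is due to Perdomo et al. (2020) and, for games, Narang et al. (2023). Wu et al. (2020) prove joint convergence of beliefs and strategies for finite parameter sets using likelihood-ratio martingales. Theorem 3.1 combines these two ideas. Tao & Xu (2026) derive equilibrium convergence rates in repeated Bayesian games from posterior contraction.

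**Failures of Bayesian Learning.** Under feedback that depends only on past observations, Bayesian estimates converge outside a prior-null set of parameters (Sternby, 1977; Kumar, 1990). Two results are the closest precedents of our examples. Nassiri-Toussi & Ren (1994) show that the null set can be nonempty, and Lai & Wei (1982) make least squares inconsistent with a design built from the true errors. Bariletto & Walker (2025) argue that posterior inconsistency requires a construction that knows the truth. In our games, arbitrarily weak performativity supplies that knowledge, so one fixed game fails on a set of prior mass arbitrarily close to one.

Misspecified beliefs can cycle (Nyarko, 1991), and slow learning is fragile to small misspecification (Frick et al., 2023). Here the likelihood assigned to the true type is exactly correct in every round. The update is a partial likelihood in the sense of Cox (1975).

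**Tools.** The penalty $\frac k2\log T$ is classical (Schwarz, 1978; Clarke & Barron, 1990). Theorem 3.3 combines it with the betting proof of the upcrossing inequality of Dubins (1962). Our main work is in the constructions. To our knowledge, neither the absence of a sensitivity threshold nor the sharp reversal rate was known.

## 2 PROBLEM FORMALIZATION

### 2.1 Performative Bayesian Game

Player $i\in[n]$ has a compact convex decision set $\mathcal X_i$ and a compact type space $\Theta_i$, both Euclidean. The player also has a loss $\ell_i(z,x,\theta)$ and a distribution map $\mathcal D_i$. The prior $\mu_0$ on $\Theta=\prod_i\Theta_i$ is a product measure. Write $|\cdot|$ for the Euclidean norm, and set

$$F_i(x;X,\theta)=\nabla_{x_i}\mathbb E_{z\sim\mathcal D_i(X)}\,\ell_i(z,x,\theta),\qquad F=(F_1,\dots,F_n).$$

**Definition 2.1 ($(\alpha,\varepsilon)$-Game).** Let $\alpha>0$. The game is an *$(\alpha,\varepsilon)$-game* if $F$ is Lipschitz in $(x,X,\theta)$ and, for all arguments,

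$$
\begin{aligned}
\langle F(x;X,\theta)-F(x';X,\theta),x-x'\rangle&\ge\alpha|x-x'|^2,\\
|F_i(x;X,\theta)-F_i(x;X',\theta)|&\le\varepsilon_i|X-X'|,
\end{aligned}
\tag{1}
$$

where $\sum_i\varepsilon_i^2\le\varepsilon^2$.

The source paper imposes (1) on gradients averaged over beliefs. All our examples also satisfy that version, for every belief and with the same constants.

A *Bayesian equilibrium* for a product belief $\mu$ and a deployed decision $X$ is a profile of maps $s_i:\Theta_i\to\mathcal X_i$ such that, for all $i$, $\theta_i$ and $y\in\mathcal X_i$,

$$\int\big\langle F_i(s(\theta);X,\theta),\,y-s_i(\theta_i)\big\rangle\,\mu_{-i}(d\theta_{-i})\ge0.\tag{2}$$

Existence and uniqueness under strong monotonicity are standard (Ui, 2016). In our examples the equilibrium is explicit.

### 2.2 Repeated Game with Observation Noise

**Definition 2.2 (Repeated Game).** Fix the true type profile $\theta^*$ and an initial decision $X^0$. Each round $t\ge1$ has two stages.

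1. **Decision optimization.** Let $s^t$ be the Bayesian equilibrium for $(\mu_{t-1},X^{t-1})$. The players deploy $X^t=s^t(\theta^*)$.
2. **Belief update.** They observe $Y^t=X^t+\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors, and set
$$\mu_t(d\theta)\propto\exp\big(-\tfrac12|Y^t-s^t(\theta)|^2\big)\,\mu_{t-1}(d\theta).\tag{3}$$

Rule (3) factorizes over players and is the source paper's Eq. (7) with a Gaussian observation likelihood. Rescaling the decisions gives any other positive noise level without changing $\varepsilon/\alpha$. Unless stated otherwise, probabilities refer to the noise, with $\theta^*$ fixed.

### 2.3 Belief Reversals

Let $\operatorname{logit}p=\log\frac p{1-p}$. For $0<a<b<1$, put $\Delta=\operatorname{logit}b-\operatorname{logit}a$.

**Definition 2.3 (Upcrossings).** For a Borel set $A\subseteq\Theta$, let $N_T(A)$ be the largest $j$ for which there are times $t_1<t_1'<\dots<t_j<t_j'\le T$ with $\mu_{t_i}(A)\le a$ and $\mu_{t_i'}(A)\ge b$ for all $i$.

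If $\varepsilon=0$, then $s^t$ is a function of the past signals, so $\mu_t$ is the exact posterior. For $\mu_0$-almost every $\theta^*$, the martingale convergence theorem then gives two almost sure conclusions: $N_T(A)$ stays bounded, and each neighborhood of $\theta^*$ keeps belief bounded away from zero.

## 3 THEORETICAL RESULTS

We first identify the types at which convergence can be guaranteed. We then quantify the failure at the other types, and finally consider finite samples.

### 3.1 Convergence Is Guaranteed Only at Atoms

**Theorem 3.1.** *Consider an $(\alpha,\varepsilon)$-game with $\varepsilon<\alpha$, and suppose $\mu_0(\{\theta^*\})>0$. Almost surely, $\mu_t$ converges weakly to some $\mu_\infty$ with $\mu_\infty(\{\theta^*\})>0$, and $X^t$ converges to some $X^\infty$. The limit is performatively stable: the constant profile $X^\infty$ satisfies (2) for $(\mu_\infty,X^\infty)$ at every type in the support of $\mu_\infty$.*

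In Example 1.1, let $\pi_t=\mu_t(S)$ be the belief that the firm is informed. The first coordinate of $X_2^{t+1}$ equals $16\pi_t$.

**Theorem 3.2.** *Example 1.1 is a $(\frac12,\rho)$-game. For every initial decision and $\nu$-almost every $\theta^*$ with $\nu(\{\theta^*\})=0$, almost surely*

$$\liminf_{t\to\infty}\pi_t=0,\qquad\limsup_{t\to\infty}\pi_t=1.$$

*In particular, neither beliefs nor decisions converge.*

The proofs are given in Appendices B and C. If $\theta^*$ is drawn from the prior, Theorem 3.1 shows that the probability of convergence is at least the total mass of the atoms. Example 1.1 attains this bound for every $\nu$. For uniform $\nu$ on an interval, the probability of convergence is $\eta$ for every $\rho\in(0,\frac12)$, whereas it is one at $\rho=0$.

### 3.2 Sharp Bounds on the Failure

The next theorem needs no relation between $\varepsilon$ and $\alpha$.

**Theorem 3.3.** *Consider any $(\alpha,\varepsilon)$-game. Suppose $\mu_0(B(\theta^*,r))\ge cr^k$ for some $c,k>0$ and all $r\in(0,1]$. Then the following hold almost surely.*

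1. *Every neighborhood $U$ of $\theta^*$ satisfies $\displaystyle\liminf_{T\to\infty}\frac{\log\mu_T(U)}{\log T}\ge-\frac k2$.*
2. *For each fixed Borel set $A$ and $0<a<b<1$, we have $\displaystyle\limsup_{T\to\infty}\frac{N_T(A)}{\log T}\le\frac k{2\Delta}$.*

When $\Theta\subset\mathbb R^k$, the mass condition holds at $\mu_0$-almost every $\theta^*$, by differentiation of measures. One might expect better constants for small $\varepsilon$. The next theorem rules this out.

**Theorem 3.4.** *Let $k\ge1$ be an integer, and let $\varepsilon\in(0,\frac12)$, $\eta\in(0,1)$ and $0<a<b<1$. There are two three-player $(\frac12,\varepsilon)$-games with linear distribution maps and the following properties. Player 1's type is uniform on $S=[1,2]^k$ with probability $1-\eta$, and otherwise equals one extra point. The other type spaces are finite. Put $A=\{\theta:\theta_1\in S\}$ and start from $X^0=0$. For every $\theta^*$ with $\theta_1^*$ in the interior of $S$, each of the following holds with probability at least $1-\eta$.*

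1. *In the first game, $\mu_T(A)=T^{-k/2+o(1)}$.*
2. *In the second game, $N_T(A)=\big(\frac k{2\Delta}+o(1)\big)\log T$.*

The proofs are given in Appendices D and E. In the first game the players become certain of a false type, at the fastest possible polynomial rate.

The sensitivity drops out of the constants because a belief can serve as a memory. If a player with type $\tau\in\{-1,0,1\}$ plays $\tau\omega_t$, the belief $p$ about $\tau$, started from the uniform prior, satisfies

$$\log\frac{p(0)^2}{p(1)p(-1)}=\sum_t\omega_t^2,$$

whatever the observation noise. A single round of leaked data can thus be stored exactly and read back later.

### 3.3 Finite Sample Analysis

Suppose that in round $t$ the expectation over $z$ is replaced by an average over $m_t$ fresh samples. The samples are public, as in the histories of the source paper.

**Theorem 3.5.** *The conclusion of Theorem 3.2 still holds if $\sum_t1/m_t<\infty$. If the data noise in Example 1.1 is zero, it holds for all sample sizes.*

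Appendix C proves this together with Theorem 3.2. The second case satisfies Assumption 3.8 of the source paper with $\sigma=0$, so its finite-sample Theorem 3.9 also fails under observation noise.

## 4 LIMITS OF ALGORITHM DESIGN

Algorithm 1 of the source paper adds a regularizer of strength $\max\{0,c\varepsilon-\alpha\}$, where $c>1$ is a design parameter. Given the true sensitivity, it adds nothing in Example 1.1 once $\rho\le1/(2c)$. Hence no choice of $c$ prevents the oscillation.

One could instead change the update. A *belief rule* is a sequence of measurable maps from $(Y^1,\dots,Y^t,\mathcal D(X^0),\dots,\mathcal D(X^t))$ to product beliefs. It may depend on the losses, the prior and $X^0$, but not otherwise on the distribution map. Call it *Bayesian on exogenous data* if it returns the exact posterior, almost surely under the prior, whenever the sequence $(\mathcal D(X^t))_t$ depends on neither the types nor the noise.

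**Theorem 4.1.** *Start Example 1.1 from $X_1^0=0$ and $X_2^0=(0,v^0)$ with $|v^0|=16$. Replace (3) by any belief rule that is Bayesian on exogenous data. Then the conclusion of Theorem 3.2 still holds.*

The proof is given in Appendix F. To escape the example, a rule must use information about the distribution map, or depart from Bayes' rule in some environment where the data reveal nothing.

## 5 CONCLUSION

With noisy observation of decisions, small sensitivity guarantees convergence at the atoms of the prior, and in general almost nowhere else. For $k$-dimensional types, the worst-case reversal count jumps from bounded at $\varepsilon=0$ to $(\frac k{2\Delta}+o(1))\log T$ at every $\varepsilon>0$. Appendix G discusses the scope of these results.

---

# Appendix

## A AUXILIARY FACTS AND LEMMAS

A quantity indexed by $t$ is *predictable* if it is determined before $\xi_t$ is drawn. We write $\varphi$ for the standard Gaussian density. Statements about random sequences hold almost surely, and their implied constants may be random.

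**Fact A.1 (Martingale Convergence; Williams, 1991).**

1. *An $L^1$-bounded submartingale converges. A nonnegative martingale $W$ converges and satisfies $\mathbb P(\sup_tW_t\ge x)\le\mathbb EW_0/x$.*
2. *Let $w_t$ be bounded and predictable, and put $V_T=\sum_{t\le T}|w_t|^2$ and $I_T=\sum_{t\le T}\langle w_t,\xi_t\rangle$. Then $I_T$ converges on $\{V_\infty<\infty\}$, and $I_T=o(V_T)$ on $\{V_\infty=\infty\}$.*
3. *If $V_\infty\le v$ surely, then $\mathbb P(\sup_T|I_T|>x)\le2e^{-x^2/(2v)}$.*

Part 3 follows from part 1 applied to $\exp(\kappa I_T-\kappa^2V_T/2)$ with $\kappa=\pm x/v$.

Define $d_t(\theta)=s^t(\theta)-X^t$ and

$$L_T(\theta)=\exp\sum_{t\le T}\Big(\langle d_t(\theta),\xi_t\rangle-\tfrac12|d_t(\theta)|^2\Big),\qquad M_T(A)=\int_AL_T\,d\mu_0,\qquad M_T=M_T(\Theta).$$

**Lemma A.2.** *We have $\mu_T(A)=M_T(A)/M_T$. For every bounded Borel $g\ge0$, the process $\int gL_T\,d\mu_0$ is a nonnegative martingale. Every $s^t$ is $\Lambda$-Lipschitz, where $\Lambda=\operatorname{Lip}(F)/\alpha$.*

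*Proof.* The first claim follows from (3) on dividing by the likelihood of $\theta^*$. The second holds because $d_t$ is predictable.

For the third, write (2) for $\theta_i$ with $y=s_i(\theta_i')$, write it for $\theta_i'$ with $y=s_i(\theta_i)$, and add. Both integrals use the same measure $\mu_{-i}$, so (1) gives

$$\alpha|s_i(\theta_i)-s_i(\theta_i')|^2\le\operatorname{Lip}(F)\,|\theta_i-\theta_i'|\,|s_i(\theta_i)-s_i(\theta_i')|.\qquad■$$

**Lemma A.3.** *Let $Z_T=\sum_{t\le T}(\beta_t+\langle w_t,\xi_t\rangle)$, where $\beta_t$ and $w_t$ are predictable. Suppose $w_t$ is bounded, $|\beta_t|\le C|w_t|^2$, and $\sum_t|w_t|^2=\infty$. Then almost surely, $\sup Z_T<\infty$ implies $Z_T\to-\infty$, and $\inf Z_T>-\infty$ implies $Z_T\to+\infty$.*

*Proof.* By symmetry it suffices to prove the first implication. With $\kappa=2C+2$,

$$\mathbb E[e^{\kappa Z_t}\mid\text{past}]=e^{\kappa Z_{t-1}}e^{\kappa\beta_t+\kappa^2|w_t|^2/2}\ge e^{\kappa Z_{t-1}}(1+\kappa|w_t|^2).$$

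Stop this submartingale when $Z$ first exceeds an integer $H>0$.

For a standard normal $g$ and any real $x$, the law of $g-x_+$ given $g>x$ is stochastically dominated by that of $|g|$. Hence, given the past and given that stopping occurs at time $t$, the overshoot $Z_t-H$ is dominated by $|\beta_t|+|w_t||g|$. The stopped submartingale is therefore bounded in $L^1$. It converges, and its compensator is finite.

On $\{\sup Z_T\le H\}$, it follows that $e^{\kappa Z_t}$ converges and that $\sum_te^{\kappa Z_{t-1}}|w_t|^2<\infty$. The limit must be zero. ■

The next lemma says that a Gaussian mixture predicts about as well as its posterior mean. In continuous time the two likelihoods coincide (Kailath, 1969).

**Lemma A.4.** *Let $\theta\sim\nu$ lie in the unit ball of $\mathbb R^k$. Given $\theta$, let $Y_1,Y_2,\dots$ be i.i.d. $\mathcal N(\theta,I)$. Let $\bar\theta_t$ be the posterior mean after $t$ observations, let $p_t$ be the predictive density of $Y_t$, and put $\chi_t=p_t(Y_t)/\varphi(Y_t-\bar\theta_{t-1})$. Then $\sum_t\log\chi_t$ converges almost surely.*

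*Proof.* Write $\mathbb E_{t-1}$ for expectation given $Y_1,\dots,Y_{t-1}$. Let $\nu_{t-1}$ be the posterior and $\Sigma_{t-1}$ its covariance. A Gaussian integral gives

$$\mathbb E_{t-1}\log\chi_t\le\mathbb E_{t-1}\chi_t-1=\iint\big(e^{\langle\theta-\bar\theta_{t-1},\,\theta'-\bar\theta_{t-1}\rangle}-1\big)\,\nu_{t-1}(d\theta)\,\nu_{t-1}(d\theta')\le\tfrac{e^4}2\|\Sigma_{t-1}\|_F^2.$$

The last step uses that the linear term integrates to zero and that the exponent is at most $4$.

Next, $\Sigma_{t-1}=\mathbb E_{t-1}[(\bar\theta_t-\bar\theta_{t-1})(Y_t-\bar\theta_{t-1})^{\top}]$. By Cauchy–Schwarz,

$$\|\Sigma_{t-1}\|_F^2\le(k+1)\,\mathbb E_{t-1}|\bar\theta_t-\bar\theta_{t-1}|^2.$$

Since $\bar\theta_t$ is a martingale in the unit ball, $\sum_t\mathbb E|\bar\theta_t-\bar\theta_{t-1}|^2\le1$. Thus $R_T=\prod_{t\le T}\chi_t$ satisfies $\sup_T\mathbb E\log R_T<\infty$.

The process $1/R_T$ is a nonnegative martingale, so it has a finite limit. Since $(\log R_T)_+\le\log R_T+1/R_T$, Fatou's lemma shows that this limit is positive. ■

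## B PROOF OF THEOREM 3.1

*Proof.* **Beliefs converge.** Since $L_t(\theta^*)=1$, we have $M_t\ge\mu_0(\{\theta^*\})>0$. By Lemma A.2, $\int g\,d\mu_t$ converges for all $g$ in a countable dense subset of $C(\Theta)$. Hence $\mu_t$ has a weak limit $\mu_\infty$. The mass $\mu_t(\{\theta^*\})=\mu_0(\{\theta^*\})/M_t$ has a positive limit, so $\mu_\infty(\{\theta^*\})>0$.

**Surviving types act alike.** We claim that

$$\int|d_t|\,d\mu_{t-1}\to0.\tag{4}$$

Fix a Borel set $B$ with $\mu_0(B)>0$. Let $\bar d_t(B)$ be the mean of $d_t$ under $\mu_{t-1}(\cdot\mid B)$, and let $\chi=M_t(B)/M_{t-1}(B)$. Conditionally on the past, $\mathbb E\chi=1$ and $\mathbb E[\chi\xi_t]=\bar d_t(B)$. Put $H_t^2=\mathbb E[(\sqrt\chi-1)^2\mid\text{past}]$. Then

$$\mathbb E\big[\sqrt{M_t(B)}\mid\text{past}\big]=\sqrt{M_{t-1}(B)}\,\big(1-\tfrac12H_t^2\big),$$

so $\sum_t\sqrt{M_{t-1}(B)}\,H_t^2<\infty$. Since $d_t$ is bounded, Cauchy–Schwarz gives

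$$|\bar d_t(B)|=\big|\mathbb E[\xi_t(\sqrt\chi-1)(\sqrt\chi+1)\mid\text{past}]\big|\le CH_t.$$

As $M_t(B)$ is bounded and $M_t$ is bounded away from zero, we obtain $\mu_{t-1}(B)|\bar d_t(B)|\to0$.

Now partition $\Theta$ into finitely many sets of diameter at most $r$. By Lemma A.2, the limit superior in (4) is at most $\Lambda r$. Letting $r\downarrow0$ along a sequence proves (4).

**Decisions converge.** Let $\bar F(x;X)=\int F(x;X,\theta)\,\mu_\infty(d\theta)$. Let $\Gamma(X)$ be the unique $x\in\prod_i\mathcal X_i$ with $\langle\bar F(x;X),y-x\rangle\ge0$ for all feasible $y$. Adding the inequalities for $X$ and $X'$ and using (1) shows that $\Gamma$ is an $(\varepsilon/\alpha)$-contraction.

Integrate (2) over $\theta_i$ and sum over $i$. By (4), weak convergence and the Lipschitz property of $F$,

$$\langle\bar F(X^t;X^{t-1}),y-X^t\rangle\ge-o(1)\quad\text{uniformly in }y.$$

Take $y=\Gamma(X^{t-1})$ and add the inequality defining $\Gamma(X^{t-1})$, tested at $X^t$. This gives $\alpha|X^t-\Gamma(X^{t-1})|^2\le o(1)$. Hence $X^t$ converges to the fixed point $X^\infty$ of $\Gamma$.

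Finally, let $\theta$ lie in the support of $\mu_\infty$. Each open ball around $\theta$ has $\mu_t$-mass bounded away from zero for large $t$. So (4) and Lemma A.2 give $s^t(\theta)\to X^\infty$. Passing to the limit in (2), again using (4), proves stability. ■

## C PROOF OF THEOREMS 3.2 AND 3.5

*Proof.* **The constants.** The first component of $h$ has derivatives of norm at most $\frac18$ in $v$ and $\frac14$ in $u$. The second is $\frac58$-Lipschitz. Hence $h$ is $1$-Lipschitz, and the inner product in (1) is at least

$$|x-x'|^2-|x_1-x_1'||x_2-x_2'|\ge\tfrac12|x-x'|^2.$$

Also $\varepsilon_1=\rho$ and $\varepsilon_2=0$. The map $F$ is Lipschitz in $\theta$ because $f$ is at positive distance from $S$.

**The informed types.** Let $\theta^*\in S$. Each informed type $\theta$ always plays $(\theta,0)$. Thus $\mu_t(\cdot\mid S)$ is the posterior of Lemma A.4, computed from the first $k$ coordinates of the firm's signals. By that lemma and Fubini's theorem, for $\nu$-almost every $\theta^*$ the series $\sum_t\log\chi_t$ converges almost surely. Fix such a $\theta^*$ that is not an atom.

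In the rest of this proof, $\xi_t$ denotes the noise in the firm's signal. Put $e_t=(\theta^*-\bar\theta_{t-1},0)$. We claim that

$$\sum_t|e_t|^2=\infty.\tag{5}$$

For $\theta\in S$ with $|\theta-\theta^*|\ge r$, we have $\log L_T(\theta)\le2|\sum_{t\le T}\xi_t|-Tr^2/2\to-\infty$. By Fatou's lemma, $\mathbb E\lim_TM_T(S)\le\nu(B(\theta^*,r))$ for every $r>0$. Since $\theta^*$ is not an atom, $M_T(S)\to0$. On the other hand,

$$\log M_T(S)=\log(1-\eta)+\sum_{t\le T}\log\chi_t-\sum_{t\le T}\big(\langle e_t,\xi_t\rangle+\tfrac12|e_t|^2\big).$$

On the event where (5) fails, the right side converges by Fact A.1. This proves (5).

**The follower.** Let $\zeta_t$ be the error of the sample mean used in round $t$, with $\zeta_t=0$ in Theorem 3.2. It is predictable, and $|\zeta_t|\le1$. Either $\zeta_t=0$ or $\mathbb E|\zeta_t|^2\le1/m_t$ is summable. So $\sum_t|\zeta_t|^2<\infty$ in all cases.

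The forecaster plays $X_2^t=16\pi_{t-1}(1,\bar\theta_{t-1})$. The follower plays $\rho X_1^{t-1}+\zeta_t+h(X_2^t)$, which has norm below $16$. Put $q_t=(1-2\pi_{t-1})_+$. For $t\ge2$, the follower's decision is $(\bar\theta_{t-1},0)+w_t$, where

$$w_t=\rho e_t+q_t\big(-(1-\rho)\bar\theta_{t-1},\,5\big)+\zeta_t.\tag{6}$$

The last coordinate gives $5q_t\le|w_t-\zeta_t|$. The first $k$ coordinates then give

$$\rho|e_t|\le|w_t-\zeta_t|+q_t\le2|w_t|+2|\zeta_t|.\tag{7}$$

By (5) and (7), $\sum_t|w_t|^2=\infty$.

**The odds.** Let $Z_t=-\operatorname{logit}\pi_t$. By (3), for $t\ge 2$,

$$Z_t-Z_{t-1}=\beta_t+\langle w_t,\xi_t\rangle-\log\chi_t,\qquad\beta_t=\langle w_t,e_t\rangle-\tfrac12|w_t|^2.$$

By (7), $|\beta_t|\le\frac4\rho(|w_t|^2+|\zeta_t|^2)$. Truncating $\beta_t$ at $\pm\frac4\rho|w_t|^2$ therefore changes it by a summable amount. So $Z_t$ differs by a convergent sequence from a process covered by Lemma A.3. It remains to exclude $Z_t\to\pm\infty$.

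Suppose $Z_t\to-\infty$. Then eventually $q_t=0$, so $e_t=(w_t-\zeta_t)/\rho$ and

$$\beta_t\ge\Big(\frac1{2\rho}-\frac12\Big)|w_t|^2-\frac{|\zeta_t|^2}{2\rho}\ge\frac12|w_t|^2-\frac{|\zeta_t|^2}{2\rho}.$$

Fact A.1 gives $Z_t\to+\infty$, a contradiction.

Suppose $Z_t\to+\infty$. Then $q_t\to1$, so eventually $|w_t|\ge\frac92$ by (6). Since $|e_t|\le2$, we get $\beta_t\le-|w_t|^2/18$. Fact A.1 gives $Z_t\to-\infty$, again a contradiction.

Lemma A.3 now shows that $Z_t$ is unbounded above and below. ■

## D PROOF OF THEOREM 3.3

*Proof.* Let $B_T=B(\theta^*,T^{-1/2})$. By Lemma A.2, $|d_t|\le\Lambda T^{-1/2}$ on $B_T$. Let $\bar d_t$ be the mean of $d_t$ under $\mu_0(\cdot\mid B_T)$. Jensen's inequality gives

$$\log M_T(B_T)\ge\log\mu_0(B_T)+\sum_{t\le T}\langle\bar d_t,\xi_t\rangle-\tfrac12\Lambda^2.$$

By Fact A.1, the sum is below $-2\Lambda\sqrt{\log T}$ with probability at most $2T^{-2}$. The Borel–Cantelli lemma yields

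$$\log M_T\ge\log M_T(B_T)\ge-\tfrac k2\log T-O\big(\sqrt{\log T}\big).\tag{8}$$

Since $\sup_TM_T<\infty$, the first statement follows.

For the second, we may assume $0<\mu_0(A)<1$. Let $t_1<t_1'<t_2<\cdots$ be the successive times at which $\mu_t(A)$ is at most $a$, then at least $b$, and so on. Define $W_0=1$ and

$$\frac{W_t}{W_{t-1}}=\begin{cases}M_t(A)/M_{t-1}(A),&t_i<t\le t_i'\text{ for some }i,\\ M_t(A^c)/M_{t-1}(A^c),&\text{otherwise.}\end{cases}$$

The choice between the two cases is predictable. So $W$ is a nonnegative martingale and is almost surely bounded.

The ratio $W_t/M_t$ changes in proportion to $\mu_t(A)$ in the first case and to $\mu_t(A^c)$ in the second. Hence, if $t_j'<\infty$,

$$\frac{W_{t_j'}}{M_{t_j'}}\ge(1-a)\Big(\frac ba\Big)^j\Big(\frac{1-a}{1-b}\Big)^{j-1}=(1-b)e^{\Delta j}.$$

Taking $j=N_T(A)$ and using (8) gives $\Delta N_T(A)\le\frac k2\log T+O(\sqrt{\log T})$. ■

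## E PROOF OF THEOREM 3.4

The two games differ only in two Lipschitz functions $\omega:[0,1]^2\to[0,1]$ and $\delta:[0,1]\to[0,1]$. Both choices will satisfy

$$J+\omega(J,\pi)^2<1\quad\text{whenever }J<1.\tag{9}$$

### E.1 Construction

Put $\rho=\varepsilon/2$. Choose $H>0$ with $2(k+1)e^{-H^2/2}\le\eta$, and put $c_0=e^{-2H-3}/3$. Each loss is half the squared distance from the player's decision to a *target*.

**Types.** Player 1 has type in $S\cup\{f\}$, with the prior in the theorem. Player 2 has no private information. Player 3 has a uniform type $\tau=(\tau_0,\dots,\tau_k)\in\{-1,0,1\}^{k+1}$.

**Player 2** chooses $x_2\in[0,K]^{3k+4}$, with $K$ fixed below. The target is $K$ times the vector of indicators of $\{\theta_1\in S\}$ and of the three values of each $\tau_l$. Write $x_2/K=\big(\pi,(p_l(-1),p_l(0),p_l(1))_{l=0}^k\big)$. In equilibrium these coordinates are the current beliefs.

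Let $\tilde p=\max\{p,c_0\}$, and let $[\cdot]_I$ denote projection onto an interval $I$. Define the following Lipschitz functions of $x_2/K$:

$$\hat J_l=\Big[\log\frac{\tilde p_l(0)^2}{\tilde p_l(1)\tilde p_l(-1)}\Big]_{[0,1]}\quad(0\le l\le k),\qquad\hat\theta_l=\sqrt{[\hat J_l/\rho^4]_{[1,4]}}\quad(1\le l\le k).$$

**Player 1** chooses $(y,y_0)\in[0,2]^k\times[0,1]$. The target is $(\theta_1,0)$ if $\theta_1\in S$, and $(\hat\theta,\delta(\hat J_0))$ if $\theta_1=f$.

**Player 3** chooses $(u,v)\in[0,2]^k\times[-2,2]^{k+1}$. Its data are $(z,z')=(\rho y,\ \rho^2y-\rho u)$, evaluated at the previously deployed decision. The target for $u$ is $z$. The target for $v_l$ is $\tau_lz_l'$ if $l\ge1$, and $\tau_0\,\omega(\hat J_0,\pi)$ if $l=0$.

Only player 3 uses data, and $\varepsilon_3\le2\rho=\varepsilon$. The targets depend on current decisions only through $x_2/K$. For large $K$ they are jointly $1$-Lipschitz in $x_2$. As in Appendix C, this makes the game a $(\frac12,\varepsilon)$-game.

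### E.2 The Belief Stores the True Type

Fix $\theta^*$ with $\theta_1^*$ in the interior of $S$. In round $t$, type $\tau$ plays $v_l=\tau_l\omega_{l,t}$, where the amplitude $\omega_{l,t}$ is predictable.

The data are $(0,0)$ in round 1, $(\rho\theta_1^*,\rho^2\theta_1^*)$ in round 2, and $(\rho\theta_1^*,0)$ afterward. Put $J_{l,T}=\sum_{t\le T}\omega_{l,t}^2$. Then

$$J_{l,T}=\rho^4(\theta^*_{1,l})^2<1\qquad(l\ge1,\ T\ge2).$$

Let $I_{l,T}=\sum_{t\le T}\omega_{l,t}\xi_{l,t}$, where $\xi_{l,t}$ is the noise in coordinate $v_l$. By (3), the belief after round $T$ satisfies

$$p_l(\tau_l)\propto\exp\big(\tau_l(\tau_l^*J_{l,T}+I_{l,T})-\tfrac12\tau_l^2J_{l,T}\big).$$

If $J_{l,T}\le1$ and $|I_{l,T}|\le H$, all three probabilities are at least $c_0$, and then $\hat J_l=J_{l,T}$ exactly.

Stop at the first time some $|I_{l,T}|$ exceeds $H$. By induction and (9), every $J_{l,T}$ is below one up to and including that time. By Fact A.1, stopping occurs with probability at most $\eta$. **From now on we work on the event that it never occurs.**

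On this event, type $f$ plays $y=\theta_1^*$ from round 3 onward. Write $J_t=J_{0,t}$, $\pi_t=\mu_t(A)$ and $\lambda_t=\operatorname{logit}\pi_t$. Then

$$J_0=0,\qquad J_t=J_{t-1}+\omega_t^2,\qquad\omega_t=\omega(J_{t-1},\pi_{t-1}),\qquad\delta_t=\delta(J_{t-1}).$$

Let $\Xi_T$ be the sum of the first $T$ noise vectors in the coordinates $y$, and let $\xi_t'$ be the noise in $y_0$. For $T\ge2$, there is a finite random $C_0$, independent of $T$, with

$$\lambda_T=C_0+G_T+Q_T,\tag{10}$$

where

$$G_T=\log\int_Se^{\langle\theta-\theta_1^*,\,\Xi_T\rangle-T|\theta-\theta_1^*|^2/2}\,d\theta,\qquad Q_T=\sum_{t\le T}\big(\tfrac12\delta_t^2-\delta_t\xi_t'\big).$$

Since $\theta_1^*$ is interior, completing the square gives

$$G_T=\frac{|\Xi_T|^2}{2T}+\frac k2\log\frac{2\pi}T+O(e^{-cT})$$

for some $c>0$. We have $|\Xi_T|=O(\sqrt{T\log\log T})$ and $|\Xi_T-\Xi_{T-1}|=O(\sqrt{\log T})$. Therefore

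$$G_T=-\big(\tfrac k2+o(1)\big)\log T,\qquad|G_T-G_{T-1}|\le T^{-1/3}\ \text{ for large }T.\tag{11}$$

**The first game.** Take $\omega=\delta=0$. Then $Q_T=0$, and (10) and (11) give $\pi_T=T^{-k/2+o(1)}$. This proves the first statement.

### E.3 The Second Game

By (11), the log-odds drift downward by about $\frac k2\log T$ in $T$ rounds. We make type $f$ imitate the truth until the belief falls to $a$, and then deviate until the belief rises to $b$. Each cycle uses $\Delta+o(1)$ of the drift. The variable $J_t$ records which half of the cycle is in progress.

Place *gates* at $g_j=1-1/j$ for $j\ge1$. Let $d_{\rm odd}(J)$ and $d_{\rm even}(J)$ be the distances from $J$ to the gates of odd and even index. Define

$$\omega(J,\pi)=\min\big\{d_{\rm odd}(J)+(a-\pi)_+,\ d_{\rm even}(J)+(\pi-b)_+\big\},\qquad\delta(J)=d_{\rm odd}(J)^2.$$

At least one of the two positive parts vanishes, so $\omega\le\frac12$.

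**Step 1: Gates count upcrossings.** Gate $g$ is *passed* in round $t$ if $J_{t-1}\le g<J_t$. If $\pi_{t-1}\ge a$, then $\omega_t^2\le d_{\rm odd}(J_{t-1})$, so no odd gate is passed. If $\pi_{t-1}\le b$, no even gate is passed. One of these cases always holds, which proves (9). Thus gates are passed one at a time, with the belief alternately below $a$ and above $b$.

Let $\mathcal C_j$ be the interval of points in $[0,1)$ whose nearest gate is $g_j$, with ties going to the larger index. Its length is at most $2j^{-2}$. On $\mathcal C_j$, the distance to the gates of the other parity lies in $[\frac14j^{-2},2j^{-2}]$.

Let $T_j$ be the first time that $J_t\ge\min\mathcal C_j$. *Phase $j$* consists of the rounds $T_j<t\le T_{j+1}$, in which $J_{t-1}\in\mathcal C_j$. The first $j-1$ gates have been passed by time $T_j$, so

$$N_{T_j}(A)\ge j/2-1.\tag{12}$$

Call a round of phase $j$ *open* if $j$ is odd and $\pi_{t-1}\le a-j^{-2}$, or if $j$ is even and $\pi_{t-1}\ge b+j^{-2}$. In an open round, $\omega_t\ge\frac14j^{-2}$. Hence

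$$\text{phase $j$ has at most $33j^2$ open rounds.}\tag{13}$$

**Step 2: Every phase ends.** In odd phases, $\delta_t\le d_{\rm odd}(J_{t-1})\le\omega_t$. So the sum of $\delta_t^2$ over all odd phases is at most one. By Fact A.1, the increments of $Q$ over those rounds form a convergent series.

If an odd phase never ended, (10) and (11) would give $\pi_t\to0$. If an even phase never ended, $\delta_t$ would be bounded away from zero, so $Q_t$ would grow linearly and $\pi_t\to1$. In either case $\omega_t$ would eventually be bounded away from zero, contradicting $J_t<1$. Thus every $T_j$ is finite.

By (12) and Theorem 3.3, $T_j$ grows at least exponentially in $j$. Below, $o(1)$ refers to $j\to\infty$, uniformly within phase $j$. By (11) and the convergent series above, for some $c>0$ and all large $j$,

$$|G_t-G_{t-1}|\le e^{-cj}\text{ in phase }j,\qquad Q\text{ varies by }o(1)\text{ during an odd phase }j.\tag{14}$$

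**Step 3: Odd phases do not undershoot.** Write $\lambda^-=\operatorname{logit}a$ and $\lambda^+=\operatorname{logit}b$. Let $j$ be odd and $t\in[T_j,T_{j+1}]$. By (13), there is $t'\in[T_j,t]$ with $t-t'\le34j^2$ such that either $t'=T_j$ or $\pi_{t'}>a-j^{-2}$. By (14), $|\lambda_t-\lambda_{t'}|=o(1)$. Therefore

$$\lambda_t\ge\min\{\lambda_{T_j},\lambda^-\}-o(1).\tag{15}$$

**Step 4: Even phases are short and do not overshoot.** In an even phase $j$, we have $\frac1{16}j^{-4}\le\delta_t\le4j^{-4}$. Start the martingale $\exp\sum(\frac12\delta_t\xi_t'-\frac18\delta_t^2)$ at time $T_j$. It ever exceeds $j^2$ with probability at most $j^{-2}$. By Borel–Cantelli, for all large even $j$ and all $t\in[T_j,T_{j+1}]$,

$$Q_t-Q_{T_j}\ge\tfrac14\sum_{T_j<t'\le t}\delta_{t'}^2-4\log j.$$

Together with (14), this gives

$$\lambda_t-\lambda_{T_j}\ge2^{-11}j^{-8}(t-T_j)-4\log j.\tag{16}$$

Applying (15) and (16) to successive phases shows that $\lambda_{T_j}\ge-O(j\log j)$. By (16), every round of a large even phase after its first $j^{10}$ rounds is therefore open. By (13), the phase lasts at most $2j^{10}$ rounds. By (14), $G$ varies by $o(1)$ during it.

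By Borel–Cantelli again, for large $j$ we have $|\xi_t'|\le j$ throughout the $2j^{10}$ rounds after $T_j$. So in an even phase $\lambda$ moves by $O(j^{-3})$ per round, and by $o(1)$ over $34j^2$ rounds. The argument of Step 3 now gives

$$\lambda_t\le\max\{\lambda_{T_j},\lambda^+\}+o(1)\qquad(j\text{ even},\ t\in[T_j,T_{j+1}]).\tag{17}$$

**Step 5: Counting the cycles.** Define

$$\Psi_t=-G_t+(\lambda_t-\lambda^+)_+=C_0+Q_t-\min\{\lambda_t,\lambda^+\},$$

where the equality is (10). Let $t\in[T_j,T_{j+1}]$. For even $j$, the first expression, Step 4 and (17) give $\Psi_t-\Psi_{T_j}\le o(1)$. For odd $j$, the second expression, (14) and (15) give

$$\Psi_t-\Psi_{T_j}\le\min\{\lambda_{T_j},\lambda^+\}-\min\{\lambda_{T_j},\lambda^-\}+o(1)\le\Delta+o(1).$$

Summing over phases and using (11) and (12),

$$\big(\tfrac k2+o(1)\big)\log t=-G_t\le\Psi_t\le\big(\tfrac\Delta2+o(1)\big)j\le(\Delta+o(1))\,(N_t(A)+1).$$

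This is the lower bound in the second statement. Theorem 3.3 gives the matching upper bound. ■

## F PROOF OF THEOREM 4.1

*Proof.* Fix $\theta^*\in S$. Consider a second distribution map $\mathcal D'$ with the same data noise and with mean

$$\rho\,(\theta^*,0)\Big(1-\frac{(|v|-u)_+}{16}\Big),\qquad\text{where }X_2=(u,v).$$

Here $\theta^*$ is a constant built into the map, and the sensitivity is at most $\rho$.

Under every belief, the forecaster's decision satisfies $|v|\le u$. So under $\mathcal D'$ the data mean is $0$ at $X^0$ and $\rho(\theta^*,0)$ at every later decision, whatever the type and the noise. The belief rule must therefore return the exact posterior.

Under $\mathcal D'$, each $s^t$ is a function of the past signals. Given type $\theta$, the first $T$ signals have density $\prod_{t\le T}\varphi(Y^t-s^t(\theta))$. Hence the exact posterior obeys (3). These densities are everywhere positive, so the rule obeys (3) outside a Lebesgue-null set of signal histories. In particular, it does so almost surely when the type is $\theta^*$.

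When the type is $\theta^*$, the original map produces the same sequence of data distributions as $\mathcal D'$. The rule receives the same inputs in both games, so it obeys (3) almost surely in the original game as well. Theorem 3.2 completes the proof. ■

## G LIMITATIONS AND FUTURE DIRECTIONS

Our counterexamples need a gap between the decision that drives the data and the decision that is observed. If the two coincide, the data add no information about types, and the martingale argument for beliefs is valid. That argument is also valid for players who know the distribution map and include the likelihood of the data.

The forecaster's loss depends on the types of other players. The source paper's general model permits this, but its Cournot and Bertrand experiments do not use it, and we make no claim about them. The games in Theorem 3.4 are designed to be extremal and use exact data. Whether the oscillation can occur with a fixed sample size and nondegenerate Gaussian data noise remains open.
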